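\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\lexmin{{\rm lexmin}}

\begin{document}

\title{\bf Unimodular Intersection by Breaking Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that $n$ minimally intersecting $0/1$ solutions of a totally
unimodular system can be found in polynomial time. It suffices to solve the
continuous relaxation: if ties are broken by partial sums, its optimum is integer.
\end{abstract}

\section{Introduction}

Suppose that $n$ paths are to be chosen between two given vertices of a directed
graph, so as to overlap as little as possible. An edge lying on $k$ or more of them
is called {\em $k$-vulnerable}. Minimizing the number of such edges is NP-hard for
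$k=2$ \cite{OSZ}, and takes polynomial time when $n$ and $k$ are fixed \cite{AENYZ}.
Kaibel, Onn and Sarrabezolles \cite{KOS} minimize these numbers one after another,
for $k=n,n-1,\dots,1$, and show that this is tractable even when $n$ is part of
the input.

Their general problem is the following. For $x^1,\dots,x^n\in\{0,1\}^d$, let $f_k$
count the entries of $x^1+\cdots+x^n$ that are at least $k$, and put
$f(x^1,\dots,x^n):=(f_1,\dots,f_n)$. For real vectors $p,q$ of equal length write
$p\prec q$ if the {\em last} nonzero entry of $p-q$ is negative, and let $\lexmin$
denote the minimum in this order. Given a matrix $A$ with $d$ columns, a vector $b$
and a number $n$, the task is to solve
\begin{equation}\label{problem}
\lexmin\{f(x^1,\dots,x^n)\ :\ x^k\in\{0,1\}^d\,,\ Ax^k=b\,,\ k=1,\dots,n\}
\end{equation}
or to report that it is infeasible. The output consists of $n$ vectors, so, as in
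\cite{KOS}, polynomial means polynomial in $n$ and in the binary length of $A$ and $b$.

\begin{theorem}[\cite{KOS}]\label{Main}
There is a polynomial time algorithm that solves problem \eqref{problem} for every
totally unimodular $A$, every integer vector $b$, and every positive integer $n$.
\end{theorem}

Incidence matrices of directed graphs give the result on paths, and those of
bipartite graphs give its analogue for perfect matchings.

The proof in \cite{KOS} has three stages. The order $\prec$ is encoded by exponential
weights. A compression argument then reduces the weighted problem to a program over
$[A,\dots,A]$, which yields an optimal sum $x^1+\cdots+x^n$. Finally, an inductive
algorithm, based on the decomposition theorem of Baum and Trotter \cite{BT}, splits
this sum into $n$ solutions. The later treatments that we know, in shifted
optimization \cite{LO} and in congestion games \cite{DFM,KS}, also optimize the sum
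first and decompose it afterwards.

Here we use no weights, no compression and no decomposition stage. We drop the
integrality constraints in \eqref{problem} and add a rule for breaking ties. A single
perturbation argument shows that the optimal solution is then integer, and so already
consists of the $n$ desired vectors. We rely on two textbook facts, both also used in
\cite{KOS}. First, rational linear programs can be solved in polynomial time \cite{Kha}.
Second, by the theorem of Hoffman and Kruskal \cite{HK}, if $A$ is totally unimodular and
$r,l,l'$ are integer vectors, then every vertex of $\{y: Ay=r,\ l\leq y\leq l'\}$ is integer.

Three ideas in the proof are borrowed. Replacing the counts $f_k$ by their tail sums is
a device of Ogryczak and \'Sliwi\'nski \cite{OS}. The use of piecewise linear objectives
with integer breakpoints over totally unimodular systems goes back at least to
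Meyer \cite{Mey}. Dividing a sum into equal fractional parts is the idea behind the
theorem of \cite{BT}. What we have not seen elsewhere is the tie-breaking rule and the
resulting Lemma~\ref{integer}.

Section \ref{proof} contains the whole proof. In Section \ref{remarks} we comment on the
role of the ties, on weighted objectives, and on the running time.

\section{Proof}
\label{proof}

We take as variables the partial sums $z^k:=x^1+\cdots+x^k$, with $z^0:=0$.
The feasible solutions of \eqref{problem} then become the integer points of the polytope
$$Q\ :=\ \{z=(z^1,\dots,z^n)\in\R^{dn}\ :\ Az^k=kb\,,\ \ 0\leq z^k-z^{k-1}\leq 1\,,
\ \ k=1,\dots,n\}\ .$$
(In a vector inequality, a scalar stands for a constant vector.)
Define $g:\R^d\to\R^n$ by
$$g_j(y)\ :=\ \sum_{i=1}^d\max\{0,\,y_i-j+1\}\ ,\quad j=1,\dots,n\ .$$
At an integer point of $Q$ we have $g_j(z^n)=f_j+\cdots+f_n$, as both sides count
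the pairs $(i,k)$ with $j\leq k\leq z^n_i$. Passing to tail sums is linear and
preserves the last nonzero entry of a vector, so $f$ and $g$ rank the integer points
in the same way.

We minimize $g(z^n)$ over all of $Q$, and break ties by $z^n$, then by $z^{n-1}$,
and so on. That is, we consider the continuous program
\begin{equation}\label{relaxation}
\lexmin\{(z^1,\dots,z^n,g(z^n))\ :\ z\in Q\}\ .
\end{equation}

\begin{lemma}\label{integer}
If $A$ is totally unimodular and $b$ is integer, then any optimal solution $z$ of
program \eqref{relaxation} is integer.
\end{lemma}

\begin{proof}
Otherwise, let $k$ be the largest index with $z^k\notin\Z^d$. By the Hoffman--Kruskal
theorem, the point $z^k$ of the polytope
$$B\ :=\ \{y\in\R^d\ :\ Ay=kb\,,\ \lfloor z^k\rfloor\leq y\leq\lceil z^k\rceil\}$$
is not a vertex, so $B$ contains two points $y^\pm=z^k\pm h$ with $h\neq0$. Put
$$z^\pm\ :=\ \left(\tfrac1k\,y^\pm,\ \tfrac2k\,y^\pm,\ \dots,\ \tfrac kk\,y^\pm,\
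z^{k+1},\ \dots,\ z^n\right)\ .$$
Both $z^+$ and $z^-$ lie in $Q$. The equations are clear, and the only inequalities
to check are $0\leq y^\pm\leq k$ and, if $k<n$, also $z^{k+1}-1\leq y^\pm\leq z^{k+1}$.
These bounds are integer and are satisfied by $z^k$, so they are satisfied by
every point of $B$.

When $z$ is replaced by $z^\pm$, the vector $g(z^n)$ changes by $\pm e$ for some
$e\in\R^n$. Indeed, if $k<n$ it does not change, and if $k=n$ we use that $g$ is affine
on $B$, its breakpoints being integers. So, from block $k$ onward, the objective
vector of \eqref{relaxation} changes by $\pm(h,0,\dots,0,e)\neq0$. For one of the two
signs the last nonzero entry of this change is negative, contradicting the
optimality of $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
We make \eqref{relaxation} linear in the usual way, replacing each term
$\max\{0,z^n_i-j+1\}$ by a variable $u^j_i$ subject to $u^j_i\geq0$ and
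$u^j_i\geq z^n_i-j+1$. For any given $z$, the best choice of $u^j_i$ is that term.
By linear programming we now minimize the $dn+n$ entries of the objective vector
from last to first, fixing each at its minimum before going on to the next.

If $Q$ is empty, the first linear program detects this, and \eqref{problem} is
infeasible. Otherwise all the minima exist, since the entries are nonnegative, and we
end with an optimal solution $z$ of \eqref{relaxation}. By Lemma~\ref{integer} it is
integer. The values fixed on the way are the entries of $(z,g(z^n))$, hence integers
between $0$ and $dn$, so all the linear programs have polynomial size. As $z$ minimizes
$g(z^n)$ over $Q$, it does so over the integer points of $Q$, and therefore the vectors
$x^k:=z^k-z^{k-1}$ solve \eqref{problem}.
\end{proof}

\section{Remarks}
\label{remarks}

The ties cannot be broken by taking an arbitrary optimal vertex, because the polyhedron
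in the variables $(z,u)$ need not be integral. For example, let $A$ be the incidence
matrix of $K_{n,n}$ and let $b$ be the all-ones vector. A point of $Q$ minimizes
$g(z^n)$ exactly when $z^n$ is the all-ones vector. In terms of $x^1,\dots,x^n$, the
optimal face is thus the polytope of nonnegative $n\times n\times n$ arrays with all line
sums equal to $1$, which has fractional vertices already for $n=3$, see \cite{LL}.
By Lemma~\ref{integer}, our rule always selects a Latin square.

\vskip.2cm
The same proof gives the weighted result \cite[Lemma 2.2]{KOS}. There one is given
vectors $c^1\leq\cdots\leq c^n$ in $\Z^d$, and the $j$-th use of coordinate $i$
costs $c^j_i$. The total cost of a feasible solution is $\varphi(z^n)$, where
$$\varphi(y)\ :=\ \sum_{i=1}^d\Big(c^1_iy_i+
\sum_{j=2}^n(c^j_i-c^{j-1}_i)\max\{0,\,y_i-j+1\}\Big)\ .$$
The breakpoints of $\varphi$ are integers, so Lemma~\ref{integer} holds with $\varphi$ in
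place of $g$. The coefficients $c^j_i-c^{j-1}_i$ are nonnegative, so the variables
$u^j_i$ again make the program linear, and the minimum of $\varphi$ is an integer of
polynomial length.

\vskip.2cm
Finally, the gain is in the proof and not in the running time. We solve $dn+n$ linear
programs in $2dn$ variables, whereas \cite{KOS} solves one in $dn$ variables and $n-1$ in
$d$ variables. For network flows, Frank and Murota \cite{FM} find an optimal sum $z^n$
in strongly polynomial time, by a considerably longer argument.

\end{document}
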